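# EXACT BERRY-ESSEEN EXPONENTS OF WAVELET AND WEIGHTED ESTIMATORS BASED ON ANA ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed-design regression model with asymptotically negatively associated (ANA) errors. Assume that the errors have bounded moments of order $2+\delta$ and a spectral density bounded away from zero and infinity, and that their $\rho^-$ coefficients and negative covariance tails are $O(q^{-\gamma})$. For a continuous, compactly supported orthonormal scaling function, we show that the worst-case Berry-Esseen exponent of the wavelet estimator at a dyadic point, in terms of $N=n/2^m$, is
$$\frac12\min\Big\{1,\ \delta,\ \frac{\gamma d}{\gamma+d}\Big\}.$$
Here $d<\infty$ measures how flat the wavelet kernel can be. The lower bound is attained by uncorrelated errors, and it shows that summable $\rho^-$ coefficients do not guarantee the rate $N^{-1/2}$. For general weights of comparable spread and errors with all moments bounded, the worst-case exponent is $\gamma/(2\gamma+1)$ if the weights are nonnegative and $\gamma/(2\gamma+2)$ if they may change sign.

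**Mathematics Subject Classification.** 62E20, 62G05, 60F05.

**Keywords and phrases:** Nonparametric regression, ANA random variables, wavelet estimator, Berry-Esseen bound, lower bound.

## 1. Introduction

A Berry-Esseen bound measures the accuracy of a normal approximation, and under dependence it is often unclear whether a given bound can be improved. Tikhomirov [17] obtained nearly optimal bounds under exponential strong mixing. Birkel [2] gave bounds and counterexamples for associated sequences. Jirak [10] found almost sharp conditions for the rate $n^{-1/2}$ for Bernoulli shifts, and Williams and Hafouta [20] obtained nearly optimal rates for non-stationary $\varphi$-mixing sequences.

We study this question in the model
$$Y_{ni}=g(t_{ni})+\varepsilon_i,\qquad i=1,\dots,n,$$
where $t_{ni}\in A_i=[s_{i-1},s_i)$ and $0=s_0<\dots<s_n=1$. For a scaling function $\varphi$, the estimator of Antoniadis *et al.* [1] is
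$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^ms-j).\tag{1.1}$$
Its effective sample size is $N=n/2^m$. Li *et al.* [12] and Ding and Li [7] proved Berry-Esseen bounds for (1.1) under linear process errors. El Alem *et al.* [8] treated linearly extended negatively quadrant dependent errors. We use the following notion of Zhang and Wang [22].

**Definition 1.1.** For disjoint finite index sets $I,J$, let $\rho^-(I,J)$ be the supremum of $0$ and of the correlations between $f_1(\varepsilon_i,i\in I)$ and $f_2(\varepsilon_j,j\in J)$, over coordinatewise nondecreasing $f_1,f_2$. Put
$$\rho^-(q)=\sup\{\rho^-(I,J):\operatorname{dist}(I,J)\ge q\}.$$
The sequence is ANA if $\rho^-(q)\to0$.

Zhang [21] proved central limit theorems for ANA variables, and Wang and Zhang [19] proved a Berry-Esseen theorem for their unweighted sums. The closest work to ours is that of Tang, Wang, Wu and Zhang [16], who treated (1.1) when $\sum_q\rho^-(q)<\infty$. Their bound is at best of order $N^{-3/16}$ with third moments and $N^{-1/4}$ with all moments. We know of no earlier matching lower bounds in terms of $\rho^-$.

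We determine the best possible exponent when $\rho^-$ and the negative covariance tails obey a common polynomial bound. The main step is an example. Perturb the law of a Gaussian weighted sum on an interval of length about $w$, creating a Berry-Esseen error of order $w$. If the weights have both signs, monotone functions of the errors detect this perturbation only to order $w^2$. Every continuous compactly supported orthonormal scaling function produces such weights at a dyadic point.

Section 2 gives the assumptions and main results, and Section 3 works out examples. Section 4 states the lemmas and deduces the main results. The lemmas are proved in Appendix A.

## 2. Main results

Below, $c$ and $C$ are positive constants that do not depend on $n$. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$. Put $x^\pm=\max(\pm x,0)$ and
$$u(q)=\sup_i\sum_{j:|j-i|\ge q}(\operatorname{Cov}(\varepsilon_i,\varepsilon_j))^-,\qquad \theta(q)=u(q)+\rho^-(q).$$
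A *white noise* is a centered uncorrelated sequence with unit variances, so it has $u\equiv0$.

For $\gamma>0$ and $0<\delta\le\infty$, let $\mathcal E(\gamma,\delta)$ be the class of error sequences satisfying the following conditions.

**(B1)** $E\varepsilon_i=0$ and $\sup_iE|\varepsilon_i|^{2+\delta}<\infty$. When $\delta=\infty$, this is required for every finite exponent.

**(B2)** The sequence is second-order stationary, with spectral density between two positive constants.

**(B3)** $\theta(q)=O(q^{-\gamma})$.

For the wavelet estimator we also assume the following.

**(B4)** $\varphi$ is a real, continuous, compactly supported orthonormal scaling function.

**(B5)** $\max_i|s_i-s_{i-1}-1/n|=o(1/n)$. The sequence $m=m(n)$ is nondecreasing, $m\to\infty$ and $N=n/2^m\to\infty$. The point $t\in(0,1)$ is a dyadic rational.

**Remark 2.1.** Condition (B2) gives $\operatorname{Var}(\sum x_i\varepsilon_i)\asymp\sum x_i^2$. Under (B4) we may assume (see [5]) that $\varphi$ is supported in $[0,M]$, that $\sum_j\varphi(x-j)=1$, and that
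$$\varphi(x)=\sum_{k=0}^Mc_k\varphi(2x-k),\qquad c_0c_M\ne0.$$

For large $n$ we have $E_m(t,s)=2^mK(2^m(s-t))$, where
$$K(y)=\sum_j\varphi(j)\varphi(y+j).$$
Let $[b_-,b_+]$ be the smallest interval with integer endpoints containing the support of $K$, and put $\mu(Q)=\int_QK^2$. Let $\lambda_j$ be the minimum of $\mu(Q)$ over dyadic intervals $Q\subset[b_-,b_+]$ of length $2^{-j}$. The *flatness index* of $\varphi$ is
$$d=\liminf_{j\to\infty}\ j^{-1}\log_2(1/\lambda_j).$$
Lemma 4.1 shows that $1\le d<\infty$.

For a weighted sum $W=\sum_ia_{ni}\varepsilon_i$, set
$$\Delta_n=\sup_x\big|P\big(W\le x\sqrt{\operatorname{Var}W}\big)-\Phi(x)\big|.$$
For (1.1) we take $W=\sqrt N(\hat g_n(t)-E\hat g_n(t))$. The *Berry-Esseen exponent* over a class of errors is the supremum of those $\kappa$ for which $\Delta_n=O(N^{-\kappa})$ holds for every sequence in the class.

**Theorem 2.2.** *Suppose that (B4) and (B5) hold, and put*
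$$\kappa=\frac12\min\Big\{1,\ \delta,\ \frac{\gamma d}{\gamma+d}\Big\}.$$

*(i) For every error sequence in $\mathcal E(\gamma,\delta)$, we have $\Delta_n\le N^{-\kappa+o(1)}$.*

*(ii) There is a white noise in $\mathcal E(\gamma,\delta)$, with $\rho^-(q)=O(q^{-\gamma}\log^{-2}q)$, for which $\Delta_n\ge N^{-\kappa-o(1)}$ along a subsequence.*

Taking $\gamma=1$ gives the exact exponent under the summability condition of [16].

**Corollary 2.3.** *Suppose that (B4) and (B5) hold and that $\delta\ge1$. Over errors satisfying (B1), (B2), $\sum_q\rho^-(q)<\infty$ and $u(q)=O(1/q)$, the Berry-Esseen exponent is*
$$\frac{d}{2d+2}<\frac12.$$
*It is at least $5/12$ if $\varphi$ has a bounded second derivative, as in [16].*

We next consider general weights $a_i=a_{ni}$, with any $N=N(n)\to\infty$. Call them *admissible* if they vanish outside an interval $H_n$ of positive integers and
$$|H_n|\le CN,\qquad \max_i|a_i|\le CN^{-1/2},\qquad \sum_ia_i^2\ge c.$$
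Call them *untapered* if $|a_i|\ge cN^{-1/2}$ on $H_n$, except possibly at its endpoints. Call them *two-signed* if $\sum(a_i^+)^2\ge c$ and $\sum(a_i^-)^2\ge c$.

**Theorem 2.4.** *Let the weights be admissible.*

*(i) The exponent over $\mathcal E(\gamma,\delta)$ is at least $\min\{\delta/2,\ \gamma/(2\gamma+2)\}$. Equality holds for untapered two-signed weights.*

*(ii) For nonnegative weights, the exponent over $\mathcal E(\gamma,\infty)$ is at least $\gamma/(2\gamma+1)$. Equality holds if they are untapered, and in particular for ordinary partial sums.*

**Remark 2.5.** These results determine exponents and leave factors $N^{o(1)}$ open. The examples are second-order stationary, as the spectral assumption of [16] requires, but we do not claim sharpness among strictly stationary sequences. We also do not determine the exponent when $u$ decays more slowly than $\rho^-$.

## 3. Examples

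**Case 1.** The Haar function, used in the simulations of [16], gives nonnegative untapered weights. Theorem 2.4(ii) applies.

**Case 2.** A difference of two adjacent local means of equal length, such as an empirical Haar detail coefficient, has untapered two-signed weights. Theorem 2.4(i) applies.

**Case 3.** Daubechies' four-tap scaling function has $M=3$, $c_0=(1+\sqrt3)/4$ and $c_3=(1-\sqrt3)/4$. The restrictions of its translates to $[0,1]$ span a three-dimensional space containing $1$ and $x$.

In a basis beginning with $1,x$, the maps $f\mapsto f(\cdot/2)$ and $f\mapsto f((\cdot+1)/2)$ are both triangular. Their diagonals are $(1,\frac12,c_0)$ and $(1,\frac12,c_3)$, the last eigenvalues belonging to $\varphi$ and $\varphi(\cdot+2)$ respectively. A product of $j$ of their inverses therefore has norm at most $Cj^2|c_3|^{-j}$. Hence
$$c\,j^{-4}2^{-j}c_3^{2j}\le\lambda_j\le C\,2^{-j}c_3^{2j},$$
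where the upper bound comes from the interval ending at $b_+$. Thus $d=3+2\log_2(1+\sqrt3)\approx5.90$. For $\delta\ge1$, the exponent is $1/2$ exactly when $\gamma\ge d/(d-1)\approx1.204$.

TABLE 1. Berry-Esseen exponents over $\mathcal E(\gamma,\infty)$.

| Case | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|
| 1 | 1/4 | 1/3 | 2/5 |
| 2 | 1/6 | 1/4 | 1/3 |
| 3 | 0.230… | 0.427… | 1/2 |

## 4. Proofs of main results

The wavelet weights are $a_i=\sqrt N\int_{J_i}K$, where the cell $J_i=2^m(A_i-t)$ has length $(1+o(1))/N$. For these weights, $H_n$ consists of the indices whose cells meet $(b_-,b_+)$.

**Lemma 4.1.** *Assume (B4) and (B5). Let $Q\subset[b_-,b_+]$ be a dyadic interval with $|Q|\le1$.*

*(i) We have $\mu(Q)>0$, and $\mu(Q')\ge c\mu(Q)$ for each half $Q'$ of $Q$. Moreover, $1\le d<\infty$.*

*(ii) If $n$ and $N|Q|$ exceed a constant, then*
$$\sum_{i:J_i\subset Q}a_i^2\ge c\mu(Q),\qquad \max_{i:J_i\subset Q}a_i^2\le\frac{C\mu(Q)}{N|Q|}.$$

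*(iii) For large $n$, the weights are admissible and two-signed.*

The next two lemmas provide the examples.

**Lemma 4.2.** *Let $H$ be finite, let $a\in\mathbb R^H$ be a unit vector, and let $w>0$ be smaller than an absolute constant. There is a random vector $X$ with centered orthonormal coordinates, whose density relative to the standard Gaussian law lies in $[1/2,3/2]$, such that*
$$\sup_x|P(\langle a,X\rangle\le x)-\Phi(x)|\ge cw.$$
*For disjoint $I,J\subset H$, put $\sigma_0^2=\sum_{i\notin I\cup J}a_i^2$. Then, for every $p>0$,*
$$\rho^-(I,J)\le C_p\,w^\ell(1+\sigma_0/w)^{-p}\tag{4.1}$$
*with $\ell=1$. If $\sum(a_i^+)^2$ and $\sum(a_i^-)^2$ are both at least $b^2>0$, then (4.1) holds with $\ell=2$ and a constant depending only on $p$ and $b$.*

**Lemma 4.3.** *Let the weights be admissible. Take $\ell=1$, or take $\ell=2$ if they are two-signed. Suppose that along a subsequence there are integers $L=L_n\ge1$ and numbers $w=w_n$ such that*
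$$w\sqrt N\to\infty,\qquad w^\ell\le L^{-\gamma}\log^{-2}N,$$
*and $\sum_{i\in D}a_i^2\ge cw^2$ for every interval $D\subset H_n$ of $L$ indices. Then there is a white noise in $\mathcal E(\gamma,\infty)$, with $\rho^-(q)=O(q^{-\gamma}\log^{-2}q)$, for which $\Delta_n\ge cw_n$ along a further subsequence.*

In the remaining lemmas the weights are admissible, the errors belong to $\mathcal E(\gamma,\delta)$, and $\nu=\min\{1,\delta,\gamma\}$.

**Lemma 4.4.** *For every $\eta>0$ and all real $\xi$,*
$$\big|Ee^{i\xi W}-e^{-\xi^2\operatorname{Var}W/2}\big|\le C_\eta|\xi|^{2+\nu}N^{-\nu/2+\eta}.$$

**Lemma 4.5.** *Let $D_0,\dots,D_k$ partition $H_n$, with $D_0$ possibly empty and $\operatorname{dist}(D_j,D_l)\ge L$ whenever $|j-l|\ge2$. Suppose that $\xi\ge1$, that $\xi^2\sum_{i\in D_j}a_i^2\le\beta^2$ for $1\le j\le k$, and that $k\beta^{2+\nu}\le1$. Then, for every even $R\ge4$,*
$$|Ee^{i\xi W}|\le C_R\Big[\exp\Big(-c\xi^2\sum_{i\notin D_0}a_i^2\Big)+k^2\xi\theta(L)+k\beta^{R/2}\Big].$$

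**Lemma 4.6.** *Let $d'>0$. Suppose that, whenever $0<x\le c$ and $Nx^{1/d'}\ge C$, there is an interval $D\subset H_n$ with*
$$|D|\ge cNx^{1/d'},\qquad \sum_{i\in D}a_i^2\ge cx,\qquad \max_{i\in D}a_i^2\le Cx/|D|.\tag{4.2}$$
*Then $\Delta_n\le N^{-\kappa'+o(1)}$, where $\kappa'=\frac12\min\{1,\delta,\gamma d'/(\gamma+d')\}$.*

**Lemma 4.7.** *If $\delta=\infty$ and all weights are nonnegative, then for every $\eta>0$ and every integer $1\le q\le N$,*
$$\Delta_n\le C_\eta N^\eta\big(\sqrt{q/N}+\theta(q)\big).$$

**Proof of Theorem 2.2.** (i) Fix $0<d'<d$, so that $\lambda_j\le C2^{-jd'}$ for all $j$. For small $x$ there is then a dyadic interval $Q\subset[b_-,b_+]$ with $|Q|\ge cx^{1/d'}$ and $\mu(Q)\le x$.

Replace $Q$ by its largest dyadic ancestor of mass at most $x$. For $x<\lambda_0$ this ancestor has length less than one, so Lemma 4.1(i) gives $\mu(Q)\ge cx$. By Lemma 4.1(ii), the interval $D=\{i:J_i\subset Q\}$ satisfies (4.2). Apply Lemma 4.6 and let $d'\uparrow d$.

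(ii) Suppose first that $2\kappa=\gamma d/(\gamma+d)<1$. Let $j\to\infty$ along a sequence with $\lambda_j=2^{-j(d+o(1))}$. Since $N(n+1)\le2N(n)$, we can choose $n$ with $N\asymp2^{j(1+d/\gamma)}$. Put
$$L=\lceil4N2^{-j}\rceil,\qquad w=\frac{\min\{\lambda_j,L^{-\gamma}\}^{1/2}}{\log N}=N^{-\kappa+o(1)}.$$
The cells of any $L$ consecutive indices of $H_n$ cover a dyadic subinterval of $[b_-,b_+]$ of length $2^{-j}$. By Lemma 4.1(ii), their squared weights sum to at least $c\lambda_j$. Lemma 4.3 now applies with $\ell=2$.

If $2\kappa=\delta$, take i.i.d. symmetric errors of unit variance with $P(|\varepsilon_1|>x)\asymp x^{-2-\delta}\log^{-2}x$ for large $x$. Admissibility implies that at least $cN$ weights have modulus at least $cN^{-1/2}$. Lévy's inequality gives
$$P(|W|>\log N)\ge\tfrac12P\big(\max_i|a_i\varepsilon_i|>\log N\big)\ge N^{-\delta/2-o(1)}.\tag{4.3}$$
The corresponding normal tail is $O(e^{-c\log^2N})$, so $\Delta_n\ge N^{-\delta/2-o(1)}$.

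If $2\kappa=1$, choose a subsequence along which the sets $H_n$ are disjoint. This is possible because $\min H_n\sim nt$. Take $\varepsilon_i=\pm(e_i-1)$ with independent standard exponential $e_i$, using the sign of $a_i$ on each chosen $H_n$. Then $EW^3=2\sum|a_i|^3\ge cN^{-1/2}$.

All moments of $W$ are bounded. Integrating the difference of distribution functions against $3y^2$ therefore gives $|EW^3|\le C\Delta_nx^3+C_px^{-p}$ for all $x\ge1$ and $p>0$. Taking $x=N^\eta$, with $\eta$ small and $p$ large, yields $\Delta_n\ge N^{-1/2-o(1)}$. □

**Proof of Corollary 2.3.** A nonincreasing summable sequence is $O(1/q)$, so the class is contained in $\mathcal E(1,\delta)$. It also contains the example of Theorem 2.2(ii) for $\gamma=1$. Finally, a bounded second derivative gives $|K(b_+-y)|\le Cy^2$. Hence $\lambda_j\le C2^{-5j}$ and $d\ge5$. □

**Proof of Theorem 2.4.** (i) Cover $H_n$ by $O(1/x)$ subintervals of length $\lceil Nx\rceil$. One of them satisfies (4.2) with $d'=1$, so Lemma 4.6 gives the upper bound on $\Delta_n$. For sharpness, use (4.3) when $\delta<\infty$, and use Lemma 4.3 with
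$$\ell=2,\qquad L=\lceil N^{1/(\gamma+1)}\rceil,\qquad w=L^{-\gamma/2}/\log N.$$

(ii) Apply Lemma 4.7 with $q=\lceil N^{1/(2\gamma+1)}\rceil$. For sharpness, apply Lemma 4.3 with $\ell=1$, $L=q$ and $w=L^{-\gamma}/\log^2N$. □

## Appendix A.

**Lemma A.1** (*cf.* Zhang and Wang [22], Wang and Lu [18]). *For each $p\ge2$ there is $r_p>0$ such that centered ANA variables with $\rho^-(q_0)\le r_p$ satisfy*
$$E\Big|\sum X_i\Big|^p\le C(p,q_0)\Big[\sum E|X_i|^p+\Big(\sum EX_i^2\Big)^{p/2}\Big].$$

We apply this to centered monotone functions of the errors, treating nondecreasing and nonincreasing summands separately. The next lemma uses Newman's domination argument [14]; see also Zhang [21]. For complex variables, $\operatorname{Cov}(f_1,f_2)$ means $Ef_1f_2-Ef_1Ef_2$.

**Lemma A.2.** *Let the errors be centered and satisfy (B2). Let $U_1,\dots,U_k$ be linear forms in $(\varepsilon_i)_{i\in I}$ and $V_1,\dots,V_l$ linear forms in $(\varepsilon_j)_{j\in J}$, where $\operatorname{dist}(I,J)\ge q$. If $f_1,f_2$ are 1-Lipschitz in each argument, then*
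$$|\operatorname{Cov}(f_1(U_1,\dots,U_k),f_2(V_1,\dots,V_l))|\le C\theta(q)\sum_i\|U_i\|_2\sum_j\|V_j\|_2.$$

**Proof.** We may assume that $f_1,f_2$ are real and vanish at the origin. Replace the coefficients of each $U_i$ by their absolute values, and let $\bar U$ be the sum of the resulting forms. Define $\bar V$ likewise.

The functions $\bar U\pm f_1$ are nondecreasing in the errors and have $L^2$ norm at most $C\sum\|U_i\|_2$. The analogous statement holds for $\bar V\pm f_2$. Now
$$\operatorname{Cov}(f_1,f_2)=\tfrac12\operatorname{Cov}(\bar U+f_1,\bar V+f_2)+\tfrac12\operatorname{Cov}(\bar U-f_1,\bar V-f_2)-\operatorname{Cov}(\bar U,\bar V).$$
Bound the first two terms from above using $\rho^-(q)$. Bound the last using $u(q)$ and Schur's test. Replacing $f_1$ by $-f_1$ gives the opposite inequality. □

**Proof of Lemma 4.1.** The local linear independence used here is classical [11, 13]. We include a proof.

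Let $f=\sum_{j=1-M}^0v_j\varphi(\cdot-j)$, and write $f=\sum_ly_l\varphi(2\cdot-l)$. The generating Laurent polynomials satisfy $Y(z)=V(z^2)c(z)$, where $c(z)=\sum c_kz^k$. For $e\in\{0,1\}$, the restriction of $f$ to $[e/2,(e+1)/2]$ has coefficient vector $T_ev=(y_l)_{l=e+1-M}^{e}$.

We claim that $T_e$ is invertible. If $T_ev=0$, then $Y=Y_-+Y_+$, with exponents in $[2-2M,e-M]$ and $[e+1,M]$ respectively. In the identity
$$Y(z)c(-z)=Y(-z)c(z),$$
these two parts contribute disjoint sets of exponents, so each part satisfies the identity separately. Orthonormality gives $c(z)c(1/z)+c(-z)c(-1/z)=4$, so $c(z)$ and $c(-z)$ are coprime. Thus $c(z)$ divides both $Y_-$ and $Y_+$. Their exponents span less than $M$, so both vanish and $v=0$.

Next suppose that $f=0$ on $[0,1]$. Take a sufficiently small dyadic interval near $1/2$. Its $M$ coefficients are inner products of $f$ with functions supported in $[0,1]$, so they vanish. They are also the image of $v$ under a product of the $T_e$. Hence $v=0$, and consequently
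$$\|f\|_{L^2[0,1]}\asymp\sup_{[0,1]}|f|\asymp|v|.\tag{A.1}$$

Let $j_-$ and $j_+$ be the smallest and largest integers with $\varphi(j)\ne0$. Then $1\le j_-\le j_+\le M-1$, $b_-=-j_+$ and $b_+=M-j_-$. For an integer $l\in[b_-,b_+-1]$, the coefficients of $K$ on $[l,l+1]$ are $\varphi(j)$, $-l\le j\le M-1-l$. They include $\varphi(j_-)$ or $\varphi(j_+)$, so they do not all vanish.

By (A.1) and the invertibility of the $T_e$, we obtain $\mu(Q)>0$ and $\mu(Q')\ge c\mu(Q)$. This gives $d<\infty$, while boundedness of $K$ gives $d\ge1$. This proves (i).

By (A.1), $\sup_QK^2\asymp\mu(Q)/|Q|$. The rescaled and normalized restrictions of $K$ lie in a compact subset of $C[0,1]$. Hence $|K|\ge\frac12\sup_Q|K|$ on a subinterval of $Q$ of length $c|Q|$. These two facts give (ii).

For (iii), it suffices to show that $K$ takes both signs. We have $K(0)=\sum\varphi(j)^2>0$, and orthonormality gives
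$$\int K(y)K(y-b_+)\,dy=K(b_+)=0.$$
If $K$ were nonnegative, part (i) would make the contribution from a left neighborhood of $b_+$ strictly positive. This is a contradiction. □

**Proof of Lemma 4.2.** We alter a Gaussian law in one direction while preserving its low moments, a device also used for other lower bounds, for example in [6]. In this proof, $E$ refers to a standard Gaussian vector $X$, and $W=\langle a,X\rangle$.

*Step 1: the law.* Fix a two-dimensional space of real odd Schwartz functions whose Fourier transforms are supported in $\{1\le|\xi|\le2\}$. In this space choose $\psi$ with
$$\|\psi\|_\infty=\tfrac12,\qquad E[Z\psi(Z/w)]=0.$$
All estimates below are uniform in this choice, by compactness. For each $l\ge0$ there is a Schwartz function $\psi_l$ with $\psi_l^{(l)}=\psi$.

Put $r=\psi(\cdot/w)$ and give the new law the density $1+r(W)$. Since $E[W^kr(W)]=0$ for $k=0,1,2$, and $X-aW$ is independent of $W$, this is a probability law with the same first and second moments as the Gaussian law. The bound on the Kolmogorov distance follows from
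$$\int_{-\infty}^{wx}r(y)\phi(y)\,dy=w\phi(0)\psi_1(x)+O(w^2).$$

Define $R_{l,s}(x)=w^lE\psi_l((x+sZ)/w)$, so that $R_{l,s}^{(l)}=R_{0,s}$. Writing $\psi_l=\psi_{l+p}^{(p)}$ for integer $p$ and moving the derivatives onto the Gaussian density gives
$$\|R_{l,s}\|_\infty+w^{-1}\|R_{l,s}\|_1\le C_{l,p}\,w^l(1+s/w)^{-p}.\tag{A.2}$$

*Step 2: reduction.* Let $f_1(X_I)$ and $f_2(X_J)$ be nondecreasing, with Gaussian mean zero and variance one. Under the new law their variances are at least $1/2$, and their covariance is
$$\Xi-E[f_1r(W)]\,E[f_2r(W)],\qquad \Xi=E[f_1f_2r(W)].$$
Write $W_I=\sum_{i\in I}a_iX_i$ and $\sigma_I^2=\sum_{i\in I}a_i^2$, and assume that $\sigma_I\ge\sigma_J$. The variables outside $J$ carry at least half the variance of $W$. Integrating them out and using (A.2) shows that $E[f_2r(W)]=O(w^p)$ for every $p$. Since $\sigma_0\le1$, it remains to bound
$$\Xi=E[f_1f_2R_{0,\sigma_0}(W_I+W_J)].$$

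Put $b=1$ when $\ell=1$. If $\sigma_0\ge b/2$, then (A.2) with a larger $p$ suffices. If $\sigma_J=0$, then $\Xi=0$. We may therefore assume that $\sigma_0<b/2$ and $\sigma_J>0$. In particular, $\sigma_I^2\ge3/8$.

*Step 3: the effect of monotonicity.* Put $(\sigma_I^\pm)^2=\sum_{i\in I}(a_i^\pm)^2$. Write $W_I=\sigma_I^+U-\sigma_I^-V$, where $U,V$ are independent standard normal linear forms with nonnegative coefficients. If one of $\sigma_I^\pm$ vanishes, use an auxiliary independent normal variable for that term.

The function $F(x,y)=E[f_1\mid U=x,V=y]$ is nondecreasing in both arguments, because increasing either argument shifts the conditional Gaussian law in a nonnegative direction. Also $EF(U,V)^2\le1$. On one of the quadrants with corner $(x,y)$ we have $|F|\ge|F(x,y)|$. Hence
$$|F(x,y)|\le[\Phi(-|x|)\Phi(-|y|)]^{-1/2}\le Ce^{0.3(x^2+y^2)}.$$

The quantity $\Xi$ depends on $f_1$ only through $F$. By mollification and dominated convergence, we may assume that $F$ is smooth and nondecreasing, that $|F|\le Ce^{(x^2+y^2)/3}$, and that $\Psi(x,y)=F(x,y)\phi(x)\phi(y)$ is Schwartz. Then
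$$\partial_x\Psi\ge-Ce^{-(x^2+y^2)/8},\qquad \partial_y\Psi\ge-Ce^{-(x^2+y^2)/8}.$$
Both derivatives have integral zero, so their $L^1$ norms are bounded.

Let $\pi\Psi$ denote the density of the image of $\Psi\,dx\,dy$ under $(x,y)\mapsto\sigma_I^+x-\sigma_I^-y$, and put $\alpha_I=\pi\Psi$. Integration by parts gives
$$\sigma_I^+\alpha_I'=\pi(\partial_x\Psi),\qquad -\sigma_I^-\alpha_I'=\pi(\partial_y\Psi).$$
It follows that
$$\|\alpha_I\|_1\le C,\qquad \|\alpha_I'\|_1\le\frac C{\sigma_I},\qquad -\frac{C}{\sigma_I\sigma_I^+}\le\alpha_I'\le\frac{C}{\sigma_I\sigma_I^-},\tag{A.3}$$
where $1/0=\infty$. Thus the positive weights bound $\alpha_I'$ from below, and the negative weights bound it from above. The same estimates hold for the function $\alpha_J$ built from $f_2$.

*Step 4: conclusion.* We have
$$\Xi=\iint\alpha_I(x)\alpha_J(y)R_{0,\sigma_0}(x+y)\,dx\,dy.$$
One integration by parts gives $|\Xi|\le\|\alpha_I'\|_1\|\alpha_J\|_1\|R_{1,\sigma_0}\|_\infty$. This proves (4.1) for $\ell=1$.

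Let $\ell=2$. If $\sigma_J\ge b/2$, integrate by parts in both variables to get
$$|\Xi|\le\|\alpha_I'\|_1\|\alpha_J'\|_1\|R_{2,\sigma_0}\|_\infty.$$
If $\sigma_J<b/2$, then $(\sigma_I^\pm)^2\ge b^2/2$, and we use
$$|\Xi|\le\|\alpha_I'\|_\infty\|\alpha_J\|_1\|R_{1,\sigma_0}\|_1.$$
By (A.2) and (A.3), both right sides are at most $Cw^2(1+\sigma_0/w)^{-p}$. □

**Proof of Lemma 4.3.** Choose $n_1<n_2<\cdots$ recursively from the subsequence. Let $l_k$ be the largest index in the earlier sets $H_{n_j}$, with $l_1=0$. Take $n_k$ so large that $l_k/N\le w^2/k$, and put $G_k=\{i\in H_{n_k}:i>l_k\}$.

On $G_k$, use the law of Lemma 4.2 for the normalized restriction of the weights. Make these blocks independent, and put independent standard normal variables at all other indices. The result is a white noise with all moments bounded.

The part of $W$ outside $G_k$ has $L^2$ norm $o(w)$. It is independent of the part inside $G_k$, which has a bounded density. Hence $\Delta_{n_k}\ge cw-o(w)$.

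If nonempty sets $I,J\subset G_k$ have distance at least $q$, then $q\le CN$, and some $q-1$ consecutive indices of $G_k$ avoid $I\cup J$. Thus
$$1+\sigma_0^2/w^2\ge c\big(1+\lfloor(q-1)/L\rfloor\big)\ge cq/L.$$
By (4.1) with $p=2\gamma$,
$$\rho^-(I,J)\le Cw^\ell(L/q)^\gamma\le Cq^{-\gamma}\log^{-2}(q+1).$$

This bound passes to the whole sequence. Indeed, expand two nondecreasing functions into martingale differences by revealing the independent blocks one at a time. Given the earlier blocks, each difference is a nondecreasing function of the relevant coordinates of the current block. Apply the block bound conditionally, and sum by the Cauchy-Schwarz inequality. □

**Proof of Lemma 4.4.** We may take $\xi>0$. Put $X_i=\sqrt Na_i\varepsilon_i$, $\tau=\xi/\sqrt N$ and $r=2+\nu$. Let $U,V$ be sums of the $X_i$ over adjacent intervals of length at most $L\le CN$.

Obtain $U_0,V_0$ by deleting from each sum the $q$ terms nearest the common boundary, or all its terms if it has fewer. For 1-Lipschitz $f_1,f_2$, the covariance of $f_1(U)-f_1(U_0)$ and $f_2(V)-f_2(V_0)$ is $O(q)$. It differs from $\operatorname{Cov}(f_1(U),f_2(V))$ by three covariances to which Lemma A.2 applies. Taking $q=\lceil L^{1/(1+\gamma)}\rceil$ gives
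$$|\operatorname{Cov}(f_1(U),f_2(V))|\le C(q+L\theta(q))\le CL^{1-\nu/2}.\tag{A.4}$$

Let $T=L^{1/2}N^\eta$. Clip each $X_i$ to $[-T,T]$, and write $U=U'+U''$ for the centered sums of the clipped parts and the remainders. For $p>r$,
$$|U|^r1_{\{|U|>T\}}\le2^r|U''|^r+2^pT^{r-p}|U'|^p.$$
Both parts of $X_i$ are monotone in $\varepsilon_i$. Lemma A.1 with $p$ large therefore gives
$$E|U|^r1_{\{|U|>T\}}\le C\big[L+(LT^{-\nu})^{r/2}+L^{r/2}N^{-\eta(p-r)}\big]\le CL.\tag{A.5}$$
The same holds for $V$.

Put $h(x)=e^{i\tau x}-1-i\tau x$, so that $|h'(x)|\le2\tau^{1+\nu}|x|^\nu$. Let $f$ be $\tau$-Lipschitz, and let $\tilde U$ be $U$ clipped to $[-T,T]$. By (A.4),
$$|\operatorname{Cov}(h(\tilde U),f(V))|\le C\tau^rLN^\eta.$$
Replacing $\tilde U$ by $U$ changes this covariance by at most
$$C\tau^rE\big[|U|^{r-1}1_{\{|U|>T\}}(|V|+T)\big]\le C\tau^rL.$$
The last step follows from (A.5), by separating the cases $|V|\le|U|$ and $|V|>|U|$. Consequently
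$$\operatorname{Cov}(e^{i\tau U},e^{i\tau V})+\tau^2EUV=\operatorname{Cov}(h(U),e^{i\tau V})+\operatorname{Cov}(i\tau U,h(V))=O(\tau^rLN^\eta).$$
By the mean value theorem and (A.4),
$$\big|e^{-\tau^2E(U+V)^2/2}-e^{-\tau^2(EU^2+EV^2)/2}+\tau^2EUV\big|\le C\tau^2|EUV|(\tau^2L)^{\nu/2}\le C\tau^rL.$$

Thus $\mathcal D(U)=|Ee^{i\tau U}-e^{-\tau^2EU^2/2}|$ satisfies
$$\mathcal D(U+V)\le\mathcal D(U)+\mathcal D(V)+C\tau^rLN^\eta.$$
Since $\mathcal D(X_i)\le C\tau^r$, repeated bisection of $H_n$ gives the bound $C\tau^rN^{1+\eta}\log N$. As $\eta$ is arbitrary, the lemma follows. □

**Proof of Lemma 4.5.** We adapt the product expansions of Tikhomirov [17] and Heinrich [9]. The claim is trivial if $k$ is bounded or $k^2\theta(L)>1$. We therefore assume that $k$ is large, which makes $\beta$ small, and that $k^2\theta(L)\le1$. Set
$$Y_j=\xi\sum_{i\in D_j}a_i\varepsilon_i,\qquad \Pi_j=e^{i(Y_0+\dots+Y_j)},\qquad F_j=E\Pi_j,$$
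$$\zeta_j=e^{iY_j}-1,\qquad P_{j,l}=\zeta_{j-l+1}\cdots\zeta_j,\qquad P_{j,0}=1.$$
Repeated use of $\Pi_j=\Pi_{j-1}(1+\zeta_j)$ gives, for $j\ge R$,
$$\Pi_j=\sum_{l=0}^{R-1}\Pi_{j-l-1}P_{j,l}+\Pi_{j-R}P_{j,R}.$$

Lemma A.2 gives $|\operatorname{Cov}(\Pi_{j-l-1},P_{j,l})|\le C\xi\theta(L)$. Bounding every second factor of $P_{j,R}$ by $2$, and separating the other factors by Lemma A.2, gives $E|P_{j,R}|\le C(\beta^{R/2}+\theta(L))$. With $\omega=\xi\theta(L)+\beta^{R/2}$, we obtain
$$F_j=F_{j-1}+\sum_{l=1}^{R-1}F_{j-l-1}EP_{j,l}+O(\omega).\tag{A.6}$$

By Lemma A.1, $E|Y_j|^{2+\nu}\le C\beta^{2+\nu}$ for $j\ge1$. Taylor's formula and Hölder's inequality show that, up to errors $O(\beta^{2+\nu})$,
$$EP_{j,1}=-\tfrac12EY_j^2,\qquad EP_{j,2}=-EY_{j-1}Y_j,\qquad EP_{j,l}=0\quad(3\le l<R).$$

Put $\bar F_j=\max_{0\le l\le j}2^{-l}|F_{j-l}|$ and $v_j=\frac12EY_j^2+EY_{j-1}Y_j$. Equation (A.6) first gives $|F_j-F_{j-1}|\le C(\beta^2\bar F_{j-1}+\omega)$. Substituting this back into (A.6) yields, for $j\ge R+2$,
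$$F_j=(1-v_j)F_{j-1}+O(\beta^{2+\nu}\bar F_{j-1}+\omega).$$
Since $|v_j|\le1/2$ and $\bar F_j=\max\{|F_j|,\bar F_{j-1}/2\}$,
$$\bar F_j\le\exp(-v_j+C\beta^{2+\nu})\bar F_{j-1}+C\omega.\tag{A.7}$$

The covariances between nonadjacent $Y_l$, $l\ge1$, have total modulus $O(k^2\theta(L))=O(1)$. Hence, uniformly in $j\ge2$,
$$\sum_{l=j}^kv_l=\tfrac12\operatorname{Var}(Y_j+\dots+Y_k)+O(1).$$
Iterating (A.7), and using $k\beta^{2+\nu}\le1$, gives
$$|F_k|\le C\exp\big(-\tfrac12\operatorname{Var}(Y_{R+2}+\dots+Y_k)\big)+Ck\omega.$$
Condition (B2) completes the proof. □

**Proof of Lemma 4.6.** Rescale the weights so that $\operatorname{Var}W=1$, and fix a small $\eta>0$. For $N^\eta\le\xi\le N^{\kappa'}$, put
$$x=\xi^{-2}\log^2N,\qquad k=\lfloor N^\eta\rfloor.$$
Since $Nx^{1/d'}\ge N^{d'/(\gamma+d')}$, an interval $D$ satisfying (4.2) exists for large $n$.

Cut $D$ into $2k$ intervals whose lengths differ by at most one. Let $D_j$ be the union of the $j$th interval from the left and the $j$th from the right, and let $D_0=H_n\setminus D$. Lemma 4.5 applies with
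$$L\ge cN^{1-\eta}\xi^{-2/d'},\qquad \beta^2=Ck^{-1}\log^2N.$$
Taking $R$ large gives
$$|Ee^{i\xi W}|\le CN^{-1}+CN^{(2+\gamma)\eta-\gamma}\xi^{1+2\gamma/d'}\le CN^{-\kappa'+(2+\gamma)\eta},$$
because $\kappa'(2+2\gamma/d')\le\gamma$.

Esseen's inequality [15] states that
$$\Delta_n\le C\int_0^{N^{\kappa'}}\big|Ee^{i\xi W}-e^{-\xi^2/2}\big|\frac{d\xi}{\xi}+CN^{-\kappa'}.$$
Since $\kappa'\le\nu/2$, Lemma 4.4 bounds the integral over $[0,N^\eta]$ by $CN^{-\kappa'+4\eta}$. The remaining integral is at most $CN^{-\kappa'+(2+\gamma)\eta}\log N$. As $\eta$ is arbitrary, the lemma follows. □

**Proof of Lemma 4.7.** Assume that $\operatorname{Var}W=1$, and put
$$h=\sqrt{q/N},\qquad h_j=2^{j/2}h,\qquad \Lambda=N^{\eta/2},\qquad \omega=\Lambda(h+\theta(q))\log N.$$
Let $\mathcal B_j$ be the partition of $H_n$, from its left endpoint, into blocks of length $2^jq$. The last block may be shorter. Stop at the first level with only one block. There are $O(\log N)$ levels, and $|\mathcal B_j|\le Ch_j^{-2}$.

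For $B\in\mathcal B_j$, let $Y_B$ be the weighted sum over $B$, and $T_B$ the weighted sum over $B$ and its neighbors. Put $V_B=W-T_B$. If $\hat B$ is the parent of $B$, put $D_B=V_B-V_{\hat B}$. All these sums have nonnegative coefficients. By Lemma A.1, the $L^p$ norms of $Y_B$, $T_B$ and $D_B$ are at most $C_ph_j$.

*Step 1: distant variables.* Define $\Gamma(f)=\sum_{B\in\mathcal B_0}E[Y_Bf(V_B)]$. First let $f$ be nondecreasing, convex and 1-Lipschitz. For $B\in\mathcal B_j$, put $U_B=V_{\hat B}-\Lambda(h_0+\dots+h_j)$. Since $V_B=0$ at the last level, telescoping over the earlier levels gives
$$\Gamma(f)=\sum_j\sum_{B\in\mathcal B_j}E\big[Y_B\{f(U_B+D_B+\Lambda h_j)-f(U_B)\}\big].$$

Replacing $D_B+\Lambda h_j$ by its positive part changes each term by at most $C_ph_j^2\Lambda^{-p}$. For $y\ge0$, the function $f(x+y)-f(x)$ is nondecreasing in both $x$ and $y$. The modified bracket is therefore a nondecreasing function of errors at distance at least $q$ from $B$. Its $L^2$ norm is at most $C\Lambda h_j$. Each modified term is thus at most $C\rho^-(q)\Lambda h_j^2$, and so $\Gamma(f)\le C\omega$.

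Applying this to $-\varepsilon$ and $x\mapsto-f(-x)$ gives the same bound for nondecreasing concave 1-Lipschitz $f$. Schur's test gives $\Gamma(\mathrm{id})\ge-Cu(q)$. The decomposition $x=(x-y)^++\min(x,y)$ now shows that $|\Gamma(f)|\le C\omega$ for $f=(\cdot-y)^+$ and for $f=\mathrm{id}$. Integrating in $y$, we obtain
$$|\Gamma(f)|\le C\omega\big(\|f'\|_\infty+\operatorname{TV}(f')\big)\tag{A.8}$$
whenever $f'$ has finite total variation.

*Step 2: nearby variables.* Following Chen and Shao [4], set
$$\hat k(x)=\sum_{B\in\mathcal B_0}Y_B\big(1_{\{T_B>x\}}-1_{\{x<0\}}\big),\qquad k(x)=E\hat k(x).$$
Then
$$E[Wf(W)]=\Gamma(f)+E\int f'(W-x)\hat k(x)\,dx.\tag{A.9}$$
Each term on the right of
$$Y_B1_{\{T_B>x\}}=Y_B^+1_{\{T_B>x\}}-Y_B^-+Y_B^-1_{\{T_B\le x\}}$$
is monotone in the errors. Within each residue class of blocks modulo $3$, these functions depend on disjoint intervals. Lemma A.1 therefore gives $\operatorname{Var}\hat k(x)\le C$.

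Use this bound for $|x|\le\Lambda h$, and the moment bounds on $Y_B,T_B$ for larger $|x|$. This gives the first of the following estimates, and the other two follow from the definition of $k$:
$$\int E|\hat k-k|\le C\Lambda h,\qquad \int k=1-\Gamma(\mathrm{id}),\qquad \int|xk(x)|\,dx\le Ch.\tag{A.10}$$

*Step 3: Stein's equation.* Let $f_y$ be the bounded solution of $f_y'(x)-xf_y(x)=1_{\{x\le y\}}-\Phi(y)$. By [3, Lemma 2.3], the functions $|f_y|$, $|f_y'|$ and $|xf_y(x)|$ are at most $1$, and $xf_y(x)$ is increasing.

Let $f$ and $\chi$ be the averages of $f_y$ and $1_{\{\cdot\le y\}}$ over $y\in[z,z+\Lambda h]$. Then $\operatorname{TV}(f')\le3$ and $f'(x)=xf(x)+\chi(x)-E\chi(Z)$. Since $P(y<W\le y+\Lambda h)\le\Lambda h+2\Delta_n$,
$$|Ef'(W-x)-Ef'(W)|\le C|x|\Big(1+\frac{\Delta_n}{\Lambda h}\Big).$$
Together with (A.8)–(A.10), this gives
$$|E\chi(W)-E\chi(Z)|\le C\omega+C\Delta_n/\Lambda.$$
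Removing the smoothing costs at most $\Lambda h$, so $\Delta_n\le C\omega+C\Delta_n/\Lambda$. Since $\Lambda\to\infty$, the lemma follows. □
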